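# Optimal Complexity of One-sided Lipschitz Variational Inequalities under a Minty Condition near the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities whose mapping $F$ is bounded on bounded sets and satisfies $\langle F(y)-F(z),y-z\rangle\le \ell\|y-z\|^2$, the inequality tested by inner product linesearches. Neither monotonicity nor continuity is required. We assume a Minty inequality on a neighbourhood of the feasible set; without constraints this is the usual assumption $S_M\ne\emptyset$. We construct an algorithm that finds an $\varepsilon$-solution with $O(\varepsilon^{-2}\log(1/\varepsilon))$ evaluations, independently of the dimension, whereas the usual half-space argument gives $O(\varepsilon^{-4})$. For unconstrained problems, deterministic methods, large dimension and small $\varepsilon$, we determine the complexity up to absolute constants, and the logarithm is necessary. If $F$ is also $L$-Lipschitz, the factor $L^2$ in the extragradient bound improves to $L\ell$, which is optimal in the same sense. With constraints, the neighbourhood assumption cannot be replaced by $S_M\neq\emptyset$.

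*2020 Mathematics Subject Classification.* 47J20, 65K15, 90C33, 90C60.

*Key words and phrases.* variational inequality, nonmonotone, one-sided Lipschitz mapping, extrapolation, oracle complexity.

## 1. Introduction

Throughout, $C\subset\mathbb R^n$ is nonempty, closed and convex, $P_C$ is the Euclidean projection onto $C$, $N_C(p)$ is the normal cone at $p$, and $B(x,r)$ is a closed ball. Given $F\colon\mathbb R^n\to\mathbb R^n$, the problem $\mathrm{VIP}(C,F)$ asks for a point of

$$S=\{x\in C:\langle F(x),q-x\rangle\ge0\ \ \forall\,q\in C\}.$$

The set of Minty solutions is

$$S_M=\{p\in C:\langle F(y),y-p\rangle\ge0\ \ \forall\,y\in C\}.$$

For continuous $F$ with $S_M\ne\emptyset$, Ye and He [16] obtained a convergent method by intersecting all the separating half-spaces found so far. Ye [15] showed that it is enough to use the farthest one. Tuyen, Manh and Dinh [14] added inertia in order to gain speed. They proposed two linesearches, which test inequalities of the forms

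$$\langle F(y)-F(z),y-z\rangle\le\ell\|y-z\|^2, \tag{1.1}$$

$$\|F(y)-F(z)\|\le L\|y-z\|. \tag{1.2}$$

They compared the two tests [14, Remarks 3.6 and 4.7] and proved convergence, but no rate.

The *one-sided Lipschitz condition* (1.1) is much weaker than (1.2). For example, let $F(y)=Ay+f(y)$, where $A$ is any skew-symmetric matrix, $f_i(y)=y_i$ for $|y_i|\le1$, and $f_i(y)=0$ otherwise. This mapping is nonmonotone and discontinuous, yet it satisfies (1.1) with $\ell=1$ and has the Minty solution $0$ on $\mathbb R^n$. We ask how fast a nonmonotone problem can be solved under (1.1).

The usual argument gives the following estimate. Let $C=\mathbb R^n$, $\|F\|\le M$, $\|F(x)\|>\varepsilon$ and $z=x-F(x)/(2\ell)$. Then $\langle F(z),x-z\rangle\ge\varepsilon^2/(4\ell)$. So the half-space $\{q:\langle F(z),q-z\rangle\le0\}$, which contains $S_M$, is at distance at least $\varepsilon^2/(4\ell M)$ from $x$. Starting at distance $D$ from $S_M$, we need $O(\ell^2M^2D^2/\varepsilon^4)$ projections onto such half-spaces. We shall lower the exponent from $4$ to $2$.

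For $\Delta>0$ put $C_\Delta=\{y:\operatorname{dist}(y,C)\le\Delta\}$. Our standing assumption is the following.

**(M$_\Delta$)** There are $p\in C$ and $\nu\in N_C(p)$ such that $\langle F(y)+\nu,y-p\rangle\ge0$ for all $y\in C_\Delta$.

It implies $p\in S_M$, and for $C=\mathbb R^n$ it is equivalent to $S_M\ne\emptyset$. For general $C$, it holds with $\nu=0$ if the Minty inequality extends to $C_\Delta$. It holds with $\nu=-F(p)$ if $p\in S$ and $\langle F(y)-F(p),y-p\rangle\ge0$ on $C_\Delta$.

We call $x\in C$ an *$\varepsilon$-solution* if

$$\langle F(x),x-q\rangle\le\varepsilon\|x-q\|+\varepsilon^2/\ell\qquad\forall\,q\in C. \tag{1.3}$$

This is an approximate strong solution of the kind used by Monteiro and Svaiter [10]. For $C=\mathbb R^n$ it means exactly $\|F(x)\|\le\varepsilon$. In general it implies $\ell\|x-P_C(x-F(x)/\ell)\|\le2\varepsilon$.

**Theorem 1.1.** *Assume* (M$_\Delta$). *Let $x^0\in C$, $\|x^0-p\|\le D$ and $0<\varepsilon\le\ell\Delta$, and put $\Omega=C_\Delta\cap B(p,D+\Delta)$. All implied constants below are absolute.*

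(a) *If* (1.1) *and $\|F\|\le M$ hold on $\Omega$, where $M\ge\varepsilon$, then an $\varepsilon$-solution can be found with*

$$O\left(\Big(1+\frac{\ell^2D^2}{\varepsilon^2}\Big)\Big(\frac{M}{\ell\Delta}+\log\frac{2M}{\varepsilon}\Big)\right) \tag{1.4}$$

*evaluations of $F$ and $P_C$. No continuity is needed.*

(b) *If* (1.1) *and* (1.2) *hold on $C_\Delta$ with $L\ge\ell$, then the number of evaluations needed is*

$$O\left(\Big(1+\frac{\ell^2D^2}{\varepsilon^2}\Big)\frac L\ell\right). \tag{1.5}$$

(c) *Let $C=\mathbb R^n$, $\Delta=D$ and $\varepsilon\le\ell D/64$, and in case* (a) *let also $\varepsilon\le M/64$. In sufficiently large dimension, no deterministic method improves either bound by more than an absolute factor in the worst case.*

(d) *For general $C$, both* (a) *and* (b) *fail for deterministic methods if* (M$_\Delta$) *is replaced by $p\in S_M$.*

Thus, in the regime of (c), the complexity of a one-sided Lipschitz equation with a Minty solution is

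$$\Theta\Big(\frac{\ell MD}{\varepsilon^2}+\frac{\ell^2D^2}{\varepsilon^2}\log\frac M\varepsilon\Big),$$

and it is $\Theta(L\ell D^2/\varepsilon^2)$ for $L$-Lipschitz mappings.

The closest earlier bounds known to us are the following. Dang and Lan [5] proved $O(L^2D^2/\varepsilon^2)$ for the extragradient method under a Minty-type assumption, and $O(\varepsilon^{-2/\alpha})$ for $\alpha$-Hölder mappings; see also [6]. Liu, Rafique, Lin and Yang [9] assumed a Minty solution and the inequality opposite to (1.1), namely $\langle F(y)-F(z),y-z\rangle\ge-\rho\|y-z\|^2$. For nearly stationary points on compact sets they obtained $\widetilde O(L\rho/\varepsilon^2)$ in the Lipschitz case and $O(\varepsilon^{-6})$ in the bounded case. Their proximal subproblems are strongly monotone, which (1.1) does not ensure. The ellipsoid method of [1] is polynomial in $n$ and $\log(1/\varepsilon)$ for Lipschitz mappings, so its bound depends on the dimension.

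Our main observation is that, under (1.1) and (M$_\Delta$), any substantial failure of $F$ to be affine can be turned into a deep separating half-space by a few reflections. As long as no such failure appears, $F$ behaves like a Lipschitz mapping and Tseng's method [13] can be used.

Several ingredients are borrowed. Making progress from a violated inequality is in the spirit of [3]. Lemma 2.2(b) is a variant of the transportation formula of [2], and Lemma 3.3 uses the doubling argument of Hyers [7]. The lower bounds use the resisting oracle of [11] and chains in the style of [4, 17]. Their logarithmic factor is modelled on the map of Kalton and Peck [8].

Section 2 fixes the notation. Section 3 proves (a) and (b). It also gives a backtracking version whose whole sequence converges for every continuous $F$ satisfying (M$_\Delta$). Section 4 proves (c) and (d).

## 2. Preliminaries

For part (a) we only need the weaker conditions

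$$\langle F(y)-F(z),y-z\rangle\le\ell\|y-z\|^2+\frac{\varepsilon^2}{625\,\ell},\qquad\|F(y)\|\le M\qquad(y,z\in\Omega). \tag{2.1}$$

As in Nesterov's universal methods [12], the additive term lets us cover further classes of mappings.

Put $\tau=\varepsilon/(25\ell)$. Replace $F$ by $y\mapsto(25/\varepsilon)F(\tau y)$, multiply $M$ and $\nu$ by $25/\varepsilon$, and divide $C$, $x^0$, $p$, $D$, $\Delta$ by $\tau$. In these *normalized units*, (M$_\Delta$) still holds, $M\ge25$, $\Delta\ge25$, and

$$\langle F(y)-F(z),y-z\rangle\le\|y-z\|^2+1,\qquad\|F(y)\|\le M\qquad(y,z\in\Omega). \tag{2.2}$$

To obtain (1.3) in the original units, it suffices to find $m\in C$ with

$$\langle F(m),m-q\rangle\le25\|m-q\|+1\qquad\forall\,q\in C. \tag{2.3}$$

We use normalized units through Lemma 3.4, and we set $\delta=1/128$.

**Definition 2.1.** A *bundle* is a finite list $\mathcal B=(y_1,\dots,y_N)$ of points of $\Omega$. Its *centre* is $m=\frac1N\sum y_i$ and its *radius* is $\max_i\|y_i-m\|$. We write

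$$g(\mathcal B)=\frac1N\sum_iF(y_i),\qquad e(\mathcal B)=\frac1N\sum_i\langle F(y_i),m-y_i\rangle.$$

**Lemma 2.2.** *Let $\mathcal B$ have centre $m\in C$ and radius at most $s$, where $s\ge1$. Then*

(a) $\langle g(\mathcal B),m-p\rangle\ge e(\mathcal B)$;

(b) $\langle F(m+u)-g(\mathcal B),u\rangle\le e(\mathcal B)+3s^2$ *whenever $\|u\|\le s$ and $m+u\in\Omega$.*

*Proof.* Averaging (M$_\Delta$) over the bundle gives

$$\langle g(\mathcal B),m-p\rangle-e(\mathcal B)\ge-\langle\nu,m-p\rangle\ge0.$$

For (b), average the first inequality of (2.2) over the pairs $(m+u,y_i)$. The left side becomes $\langle F(m+u)-g(\mathcal B),u\rangle-e(\mathcal B)$. The right side becomes $\|u\|^2+\frac1N\sum\|y_i-m\|^2+1\le3s^2$. □

Only the centre of the bundle has to be feasible in (a). This is where the neighbourhood in (M$_\Delta$) is used.

**Definition 2.3.** Let $x\in C\cap B(p,D)$ and $R\ge1$. A *certificate of level $R$ at $x$* is a pair $(\mathcal B_0,v)$, where $\mathcal B_0$ is a bundle of radius at most $1$ with centre $m\in C\cap B(x,4\delta)$, and

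$$\|g(\mathcal B_0)+v\|\le R,\qquad\langle v,q-m\rangle\le R\quad\forall\,q\in C. \tag{2.4}$$

Given such a certificate and a *scale* $s\in[1,\Delta/2]$, put $\Gamma=24\max\{R,s\}$. For a bundle $\mathcal B$ with centre $m$ and radius at most $s$, put $\gamma(\mathcal B)=\|g(\mathcal B)-g(\mathcal B_0)\|$. We call $\mathcal B$

- *irregular* if $\gamma(\mathcal B)\ge\Gamma$;
- *cutting* if $e(\mathcal B)\ge\frac s8\max\{\gamma(\mathcal B),\Gamma\}$.

All these bundles lie in $B(x,\Delta)\subset\Omega$. An affine mapping has no irregular bundles.

## 3. Extrapolation algorithms for VIPs

Set

$$J=\lceil\log_2M\rceil,\qquad\kappa=8M/\Delta+144(J+1).$$

The algorithm uses two procedures. Both refer to a certificate $(\mathcal B_0,v)$ at $x$ with centre $m$.

**Procedure Cut.** The input is a scale $s$ and a bundle $\mathcal B$ that is irregular or cutting. If $\mathcal B_0$ is cutting at scale $s$, replace $\mathcal B$ by $\mathcal B_0$. While $\mathcal B$ is not cutting, set

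$$u:=s\,\frac{g(\mathcal B)-g(\mathcal B_0)}{\gamma(\mathcal B)},\qquad\mathcal B:=(m-u,\ m+u).$$

Then put $\xi=g(\mathcal B)+v$ and return $P_C(x-\delta\xi/\|\xi\|)$.

**Procedure Search.** The input is a pair of points $w,y$. Put $h=y-w$. Let $i\ge0$ be the least integer such that $2^i\|h\|\ge\Delta/4$ or $i=J$. For $(a,b)=(w-m,h)$ and for $(a,b)=(2^jh,2^jh)$, $0\le j<i$, form the bundles

$$(m+a+b,\ m,\ m-a-b)\quad\text{and}\quad(m+a,\ m+b,\ m-a-b). \tag{3.1}$$

Return one that is irregular at the scale $s=\max\{1,\|a\|+\|b\|\}$, together with $s$.

**Algorithm 1.**

**Initialization.** Take $x^0\in C$.

**Iteration $k$** ($k=0,1,\dots$). Put $x=x^k$. The iteration ends as soon as $x^{k+1}$ is defined.

**Step 1.** Set $\mathcal B_0=(x)$, $v=0$ and $R=2^J$.

**Step 2.** Set $N=\lceil\kappa/R\rceil+3\cdot10^6$, $\eta=4\delta/(NR)$ and $w_0=x$. For $t=0,\dots,N-1$, compute

$$y_t=P_C(w_t-\eta F(w_t)),\qquad v_t=\frac{w_t-y_t}{\eta}-F(w_t),\qquad w_{t+1}=y_t-\eta(F(y_t)-F(w_t)),$$

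and make the following tests in order.

(i) If $\|F(y_t)-F(w_t)\|>\kappa\|y_t-w_t\|+300R$, apply Search to $w_t,y_t$ and then Cut to its output. Call the result $x^{k+1}$.

(ii) If $\|w_t-y_t\|^2+\|w_{t+1}-x\|^2\ge4\delta^2$, set $x^{k+1}=P_C\big(\frac12(x+w_{t+1})\big)$.

**Step 3.** Set $\mathcal B_0=(y_0,\dots,y_{N-1})$, let $m$ be its centre, and put

$$v=\frac1N\sum_tv_t,\qquad\beta=\frac1N\sum_t\langle v_t,y_t-m\rangle.$$

If $\beta>R/2$, regard $(\mathcal B_0,v)$ as a certificate of level $\beta$, and obtain $x^{k+1}$ by applying Cut with $s=1$ to the bundle $\big(m+16(y_t-m)\big)_{t<N}$. Otherwise halve $R$. Then go to Step 2 if $R>1$, and to Step 4 if $R=1$.

**Step 4.** If $\|F(m)-g(\mathcal B_0)\|<24$, stop and output $m$. Otherwise obtain $x^{k+1}$ by applying Cut with $s=1$ to the one-point bundle $(m)$.

*Remark* 3.1. The reflections in Cut, the doublings in Search and the dilation in Step 3 are extrapolations $y+\theta(y-y')$ with $\theta=1$ or $\theta=15$. Unlike the inertial steps of [14], they only probe $F$ and are never accepted as iterates.

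We first justify the two procedures.

**Lemma 3.2.** *Procedure Cut stops after at most $J$ passes, and its result $x^+$ satisfies*

$$\|x^+-p\|^2\le\|x-p\|^2-\delta^2.$$

*Proof.* Suppose that neither $\mathcal B_0$ nor the current irregular bundle $\mathcal B$ is cutting. Write $\gamma=\gamma(\mathcal B)\ge\Gamma$. Then

$$e(\mathcal B_0)<s\gamma/8,\qquad e(\mathcal B)<s\gamma/8,\qquad6s^2\le s\gamma/4.$$

Apply Lemma 2.2(b) to $\mathcal B$ with $-u$, and to $\mathcal B_0$ with $u$:

$$\langle F(m-u),u\rangle\ge\langle g(\mathcal B),u\rangle-e(\mathcal B)-3s^2,$$

$$\langle F(m+u),u\rangle\le\langle g(\mathcal B_0),u\rangle+e(\mathcal B_0)+3s^2.$$

For the new bundle $\mathcal B'=(m-u,m+u)$, subtraction gives

$$2e(\mathcal B')\ge s\gamma-e(\mathcal B)-e(\mathcal B_0)-6s^2>s\gamma/2.$$

Thus $e(\mathcal B')>\frac s8\cdot2\gamma$. Hence either $\mathcal B'$ is cutting, or $\gamma(\mathcal B')>2\gamma$ and $\mathcal B'$ is again irregular. Since $\gamma$ is initially at least $24$ and never exceeds $2M$, there are at most $J$ passes.

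Now let $\mathcal B$ be cutting and put $\bar\gamma=\max\{\gamma(\mathcal B),\Gamma\}\ge24R$. By (2.4) and Lemma 2.2(a),

$$\|\xi\|\le\bar\gamma+R\le\tfrac{25}{24}\bar\gamma,\qquad\langle\xi,m-p\rangle\ge e(\mathcal B)-R\ge\tfrac1{12}\bar\gamma.$$

Therefore $\xi\ne0$ and

$$\langle\xi,x-p\rangle\ge\big(\tfrac2{25}-4\delta\big)\|\xi\|\ge\delta\|\xi\|.$$

The conclusion follows by expanding $\|x-\delta\xi/\|\xi\|-p\|^2$ and using the nonexpansiveness of $P_C$. □

**Lemma 3.3.** *Let the certificate have level $R$. Suppose that $\|w-m\|\le1$, $\|y-w\|\le\Delta/4$ and*

$$\|F(y)-F(w)\|>\kappa\|y-w\|+300R.$$

*Then Search finds an irregular bundle with $O(J)$ evaluations.*

*Proof.* The bundles (3.1) have centre $m$ and radius at most $s$. By the choice of $i$, every scale used is at most $\Delta/2$. Assume that none of the bundles is irregular.

Put $\Psi(u)=F(m+u)-F(m)$. Three times the difference between the values of $g$ on the two bundles (3.1) equals $\Psi(a+b)-\Psi(a)-\Psi(b)$. Hence

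$$\|\Psi(a+b)-\Psi(a)-\Psi(b)\|\le6\Gamma=144\max\{R,s\}.$$

The first pair $(a,b)$ gives

$$\|F(y)-F(w)-\Psi(h)\|\le144(R+\|h\|). \tag{3.2}$$

The other pairs give $\|\Psi(2^{j+1}h)-2\Psi(2^jh)\|\le144(R+2^{j+1}\|h\|)$. Dividing by $2^{j+1}$ and summing over $j<i$, we get

$$\|\Psi(h)-2^{-i}\Psi(2^ih)\|\le144(R+J\|h\|). \tag{3.3}$$

The choice of $i$ also yields

$$\|2^{-i}\Psi(2^ih)\|\le2^{1-i}M\le\max\{8M\|h\|/\Delta,\ 2\}. \tag{3.4}$$

Adding (3.2)–(3.4) gives $\|F(y)-F(w)\|\le\kappa\|h\|+290R$, a contradiction. □

**Lemma 3.4.** *Let $x^k\in C\cap B(p,D)$. Iteration $k$ is well defined, uses $O(\kappa)$ evaluations of $F$ and $P_C$, and evaluates $F$ only in $B(x^k,\Delta)$. It either outputs a point $m\in C\cap B(x^k,4\delta)$ satisfying* (2.3)*, or produces $x^{k+1}\in C$ with*

$$\|x^{k+1}-p\|^2\le\|x^k-p\|^2-\delta^2/2. \tag{3.5}$$

*Proof.* Step 1 gives a certificate of level $2^J$. Suppose that Step 2 is entered with a certificate of level $R\ge2$. Note that $\eta\kappa\le1/2$.

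*Test* (i). Whenever index $t$ is reached, $\|w_t-x\|<2\delta$. Hence $\|w_t-m\|\le1$ and

$$\|y_t-w_t\|\le\eta\|F(w_t)\|+\operatorname{dist}(w_t,C)\le\Delta/16+2\delta\le\Delta/4.$$

If test (i) is triggered, Lemmas 3.3 and 3.2 therefore give (3.5).

*Test* (ii). Suppose that test (i) has not been triggered at any index $j\le t$. Then

$$\|w_{j+1}-y_j\|^2\le\tfrac12\|w_j-y_j\|^2+2(300\eta R)^2\le\tfrac12\|w_j-y_j\|^2+\delta^2/N,$$

because $N\ge2\cdot1200^2$. Since $w_j-w_{j+1}=\eta(F(y_j)+v_j)$, every $q\in\mathbb R^n$ satisfies

$$2\eta\langle F(y_j)+v_j,y_j-q\rangle=\|w_j-q\|^2-\|w_{j+1}-q\|^2-\|w_j-y_j\|^2+\|w_{j+1}-y_j\|^2.$$

Summation gives

$$2\eta\sum_{j\le t}\langle F(y_j)+v_j,y_j-q\rangle\le\|x-q\|^2-\|w_{t+1}-q\|^2-\tfrac12\|w_t-y_t\|^2+\delta^2. \tag{3.6}$$

For $q=p$ the left side is nonnegative, since $p\in S_M$ and $v_j\in N_C(y_j)$. By the parallelogram identity,

$$\Big\|\frac{x+w_{t+1}}2-p\Big\|^2\le\|x-p\|^2+\frac{\delta^2}2-\frac14\big(\|w_t-y_t\|^2+\|w_{t+1}-x\|^2\big).$$

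So (3.5) also holds if test (ii) is triggered.

*Step* 3. If neither test is ever triggered, all the $y_t$ lie in $C\cap B(x,4\delta)$. The new bundle $\mathcal B_0$ has its centre $m$ in this set and has radius at most $8\delta=1/16$. Moreover,

$$\|g(\mathcal B_0)+v\|=\frac{\|x-w_N\|}{\eta N}\le\frac R2,\qquad\langle v,q-m\rangle\le\beta\quad\forall\,q\in C.$$

If $\beta\le R/2$, we have a certificate of level $R/2$.

If $\beta>R/2$, we have a certificate of level $\beta>1$. Taking $q=m$ and $t=N-1$ in (3.6), we obtain

$$\beta-e(\mathcal B_0)\le\frac{17\delta^2}{2\eta N}=\frac{17\delta R}8\le\frac R4.$$

Thus $e(\mathcal B_0)\ge\beta/2$. The points $z_t=m+16(y_t-m)$ form a bundle $\mathcal B$ with centre $m$ and radius at most $1$. By (2.2), $15\langle F(z_t)-F(y_t),y_t-m\rangle\le2$. Consequently

$$e(\mathcal B)\ge16\,e(\mathcal B_0)-\tfrac{32}{15}\ge8\beta-3\ge3\beta=\Gamma/8.$$

So $\mathcal B$ is irregular or cutting at scale $1$, and Lemma 3.2 gives (3.5).

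*Step* 4. Here the certificate has level $1$. If the algorithm stops, then $\|F(m)+v\|\le25$, and (2.3) follows from (2.4). Otherwise the bundle $(m)$ is irregular at scale $1$, and Lemma 3.2 gives (3.5).

*Cost.* The values of $N$ for $R=2^J,\dots,2$ sum to $O(\kappa+J)=O(\kappa)$. Search and Cut are each called at most once and cost $O(J)$. □

We now return to the original units and prove Theorem 1.1(a) and (b).

**Theorem 3.5.** *Assume* (M$_\Delta$), *$x^0\in C\cap B(p,D)$ and $0<\varepsilon\le\ell\Delta$.*

(a) *If* (2.1) *holds and $M\ge\varepsilon$, then Algorithm 1 finds an $\varepsilon$-solution within the bound* (1.4).

(b) *Suppose that* (1.1) *and* (1.2) *hold on $C_\Delta$ with $L\ge\ell$. Take $\kappa=L/\ell$ and replace Step 1 by "set $R=2$". Then the algorithm finds an $\varepsilon$-solution within the bound* (1.5).

*Proof.* (a) By Lemma 3.4 and induction, the iterates stay in $C\cap B(p,D)$. By (3.5), the number of iterations is at most

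$$1+\frac{2D^2}{\delta^2\tau^2}=O\Big(1+\frac{\ell^2D^2}{\varepsilon^2}\Big).$$

Each iteration costs $O(\kappa)$, and in the original units

$$\kappa=\frac{8M}{\ell\Delta}+144\Big(\Big\lceil\log_2\frac{25M}\varepsilon\Big\rceil+1\Big).$$

(b) The normalized mapping is $\kappa$-Lipschitz. Hence test (i) is never triggered, and no initial certificate is needed. Every evaluation point lies within normalized distance $1$ of $C$, so the preceding proofs apply with $C_\Delta$ in place of $\Omega$.

The only remaining use of $M$ was to bound the number of passes in Cut. Now Cut is called only with $s=1$, so $\gamma(\mathcal B)\le2\kappa$ and there are $O(\log2\kappa)$ passes. Each iteration again costs $O(\kappa)$, and the number of iterations is bounded as in (a). □

*Remark* 3.6. Suppose that $F$ is bounded on $\Omega$ and satisfies there only

$$\langle F(y)-F(z),y-z\rangle\le H\|y-z\|^{1+\alpha},\qquad0<\alpha\le1.$$

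Put $\tau=(\varepsilon/(25H))^{1/\alpha}$ and $\ell=\varepsilon/(25\tau)$. Then $Hr^{1+\alpha}\le\ell(r^2+\tau^2)$ for $r\ge0$, so (2.1) holds. Under (M$_\Delta$), Theorem 3.5(a) gives $O(\varepsilon^{-2/\alpha}\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$. Up to the logarithm, this is the rate that [5] obtains from Hölder continuity.

Next we remove the need to know $\ell$ and $M$. To make the whole sequence converge, we use the farthest half-space rule of [15, 14] once for each halving of the tolerance.

**Algorithm 2.**

**Initialization.** Take $x^0\in C$, trial values $\ell,M>0$, and $0<\varepsilon_0\le\min\{M,\ell\Delta\}$. Put $\varepsilon_k=2^{-k}\varepsilon_0$.

**Iteration $k$** ($k=0,1,\dots$).

**Step 1.** Run Algorithm 1 from $x^k$ with tolerance $\varepsilon_k$. As soon as the values of $F$ computed within one of its iterations violate an inequality in (2.1), abandon that iteration, double $\ell$ and $M$, and resume from the current iterate. Let $z^k$ be the output and $w^k$ the last iterate.

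**Step 2.** Set $T_k=\{q:\|w^k-q\|\le\|x^k-q\|\}$. Choose $j_k\le k$ maximizing $\operatorname{dist}(w^k,T_j)$ over $0\le j\le k$, and put

$$x^{k+1}=P_C\big(P_{T_{j_k}}(w^k)\big).$$

**Theorem 3.7.** *Let $F$ be continuous and satisfy* (M$_\Delta$). *Then Algorithm 2 is well defined, and $\{x^k\}$ and $\{z^k\}$ converge to the same point of $S$. If $F$ is also one-sided Lipschitz on $\Omega$, then computing $z^0,\dots,z^k$ takes $O(\varepsilon_k^{-2}\log(1/\varepsilon_k))$ evaluations as $k\to\infty$. The constant depends only on $D$, $\Delta$, $\sup_\Omega\|F\|$, the one-sided Lipschitz constant and the initial parameters.*

*Proof.* The proof of Lemma 3.4 uses (2.2) only at points evaluated during the iteration. So the lemma applies to every iteration that is not abandoned, and all evaluations take place in the compact set $\Omega$.

Fix $\varepsilon$. By uniform continuity there is $c_\varepsilon$ with $\|F(y)-F(z)\|\le\varepsilon/25+c_\varepsilon\|y-z\|$ on $\Omega$. Since

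$$\frac{\varepsilon r}{25}\le\frac{\ell r^2}4+\frac{\varepsilon^2}{625\,\ell},$$

condition (2.1) holds for all large $\ell$ and $M$. Hence Step 1 terminates.

The set $K=C\cap\bigcap_jT_j$ contains $p$ by (3.5). Put $\rho_k=\max_{j\le k}\operatorname{dist}(w^k,T_j)$. For $q\in K$,

$$\|w^{k+1}-q\|^2\le\|x^{k+1}-q\|^2\le\|w^k-q\|^2-\rho_k^2. \tag{3.7}$$

Thus $\{w^k\}$ is bounded and $\rho_k\to0$, so $\{w^k\}$ has a cluster point $\bar x$, and $\bar x\in K$. Taking $q=\bar x$ in (3.7) shows that $w^k\to\bar x$ and $x^k\to\bar x$. Since $\|z^k-w^k\|\le\varepsilon_k/\ell$ and $\ell$ never decreases, also $z^k\to\bar x$. Passing to the limit in (1.3) gives $\bar x\in S$.

In the one-sided Lipschitz case, the doubling stops for good once $\ell$ and $M$ exceed the true constants. The cost estimate follows by summing (1.4) over $\varepsilon_0,\dots,\varepsilon_k$. □

## 4. Worst-case examples

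A *deterministic method* chooses each query $z^k\in\mathbb R^n$ as an arbitrary function of the earlier answers $(F(z^j),P_C(z^j))$, $1\le j<k$. It may know all the constants of the problem. We count its output as a query and take $x^0=0$.

Let $E_j\subset\mathbb R^N$ be the span of the first $j$ coordinate vectors, with $E_0=\{0\}$. The following argument is standard [11, 4].

**Lemma 4.1.** *Let $X\subset\mathbb R^N$ be closed and convex with $0\in X$. Let $G\colon\mathbb R^N\to\mathbb R^N$, and assume that $G(E_j)\cup P_X(E_j)\subset E_{j+1}$ for $j<N$. For each deterministic method in $\mathbb R^n$, $n\ge2N$, there is an $n\times N$ matrix $U$ with orthonormal columns such that, on the problem*

$$F(z)=UG(U^Tz),\qquad C=\{z:U^Tz\in X\},$$

*the first $N$ queries satisfy $U^Tz^k\in E_{N-1}$.*

*Proof.* When $z^k$ is queried, choose the unit column $u_k$ orthogonal to $z^1,\dots,z^k,u_1,\dots,u_{k-1}$. Then $U^Tz^k\in E_{k-1}$. The answers $F(z^k)$ and

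$$P_C(z^k)=z^k+U\big(P_X(U^Tz^k)-U^Tz^k\big)$$

depend only on $u_1,\dots,u_k$, so the construction is consistent. □

This embedding preserves (1.1) and (1.2). It sends a Minty solution $p$ to the Minty solution $Up$, and it preserves bounds for the mapping on balls centred there.

The next theorem gives Theorem 1.1(c).

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le\ell D/64$, and fix either $M\ge64\varepsilon$ or $L\ge\ell$. For all large $n$ and every deterministic method, there is a continuous $F$ on $C=\mathbb R^n$ that satisfies* (1.1)*, has a Minty solution $p$ with $\|p\|\le D$, and has the corresponding property below.*

(a) *$\|F\|\le M$ on $B(p,2D)$, and the method needs at least*

$$c\,\frac{\ell^2D^2}{\varepsilon^2}\Big(\frac M{\ell D}+\log\frac M\varepsilon\Big)$$

*queries to find $z$ with $\|F(z)\|\le\varepsilon$.*

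(b) *$F$ is $L$-Lipschitz, and the method needs at least $cL\ell D^2/\varepsilon^2$ queries to find such a point.*

*Proof.* **Step (i): the construction.** Let $I,\kappa\ge1$ be integers and $N=I(2\kappa+1)$. Divide $z\in\mathbb R^N$ into $I$ consecutive blocks. The coordinates of block $i$ are ordered as

$$a_{i,0},\ b_{i,1},\ a_{i,1},\ \dots,\ b_{i,\kappa},\ a_{i,\kappa}.$$

Put $\sigma_0=\sigma_\kappa=\kappa^{-1/2}$ and $\sigma_j=1$ otherwise. Define $W\colon\mathbb R^{\kappa+1}\to\mathbb R^\kappa$ by

$$(Wa)_j=\sigma_{j-1}a_{j-1}-\sigma_ja_j.$$

Then $\|W\|\le2$, and summing the coordinates of $Wa$ gives

$$|a_0-a_\kappa|\le\kappa\|Wa\|. \tag{4.1}$$

The vector $\omega$ with $\omega_j=1/(\sqrt\kappa\,\sigma_j)$ satisfies $W\omega=0$, $\omega_0=1$ and $\|\omega\|^2<3$.

Let $A$ act on each block by $(a,b)\mapsto(W^Tb,-Wa)$. It is skew-symmetric and tridiagonal, and $\|A\|\le2$. Let $\omega^i\in\ker A$ be the vector with $a_i=\omega$ and all other coordinates zero. Put $\bar p=2\sum_i\omega^i$, so that $\|\bar p\|^2\le12I$.

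Let $\psi(t)=\min\{1,\max\{0,t\}\}$. Let $h(z)$ have the entry

$$h_i(z)=\psi(a_{i-1,\kappa})\,\psi(2-a_{i,0}),\qquad a_{0,\kappa}:=1,$$

in the position of $a_{i,0}$, and zeros elsewhere. The mappings $h$ and $H=P_{B(0,1)}\circ h$ are $\sqrt2$-Lipschitz. Define

$$G(z)=\phi(\|Az\|)\,Az-H(z),$$

where $\phi$ is one of the following:

- the *constant profile* $\phi\equiv\kappa$;
- the *logarithmic profile* $\phi(r)=\ln(1+Q/\max\{1,r\})$, where $\kappa=\lfloor\ln(1+Q)\rfloor$.

In both cases $r\phi(r)$ is nondecreasing, $\phi\ge\kappa$ on $[0,1]$, and $r|\phi'(r)|\le1$ for $r\ne1$.

**Step (ii): properties of $G$.** The matrix $A$ is tridiagonal, and for $i>1$ the entry $h_i$ vanishes when the preceding coordinate does. Hence $G(E_j)\subset E_{j+1}$.

Since $A$ is skew-symmetric and $A\bar p=0$,

$$\langle G(z),z-\bar p\rangle=\sum_iH_i(z)(2-a_{i,0})\ge0,$$

where $H_i$ is the entry of $H$ in the position of $a_{i,0}$. So $\bar p$ is a Minty solution.

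If $r=\|Az\|\ge r'=\|Az'\|$, skew-symmetry gives

$$\big|\langle\phi(r)Az-\phi(r')Az',z-z'\rangle\big|\le|\phi(r)-\phi(r')|\,r'\,\|z-z'\|\le(r-r')\|z-z'\|\le2\|z-z'\|^2.$$

Therefore

$$|\langle G(z)-G(z'),z-z'\rangle|\le4\|z-z'\|^2. \tag{4.2}$$

**Step (iii): $\|G\|>1/4$ on $E_{N-1}$.** Suppose that $\|G(z)\|\le1/4$. We have $\langle G(z),\omega^i\rangle=-H_i(z)$, and the $\omega^i$ are orthogonal. Thus $\|H(z)\|\le\sqrt3/4<1/2$, and so $H(z)=h(z)$.

With $r=\|Az\|$ we get $r\phi(r)\le3/4<\phi(1)$. Hence $r<1$ and $\phi(r)\ge\kappa$. The $b_i$-component of $G(z)$ is $-\phi(r)Wa_i$, so (4.1) yields

$$|a_{i,0}-a_{i,\kappa}|\le1/4.$$

If $a_{i-1,\kappa}\ge1$, then $\psi(2-a_{i,0})=h_i(z)<1/2$. This gives $a_{i,0}>3/2$ and $a_{i,\kappa}>1$. By induction the last coordinate of $z$ exceeds $1$, so $z\notin E_{N-1}$.

**Step (iv): scaling.** Put

$$\lambda=\frac{16\varepsilon}\ell,\qquad I=\Big\lfloor\frac{\ell^2D^2}{3072\,\varepsilon^2}\Big\rfloor\ge1,\qquad\widetilde G(z)=4\varepsilon\,G(z/\lambda).$$

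By (4.2), $\widetilde G$ satisfies (1.1). Its Minty solution $\lambda\bar p$ has norm at most $D$. By Step (iii) and Lemma 4.1 with $X=\mathbb R^N$, the method needs more than $I(2\kappa+1)$ queries. It remains to choose the profile.

For (b), take the constant profile with $\kappa=\lfloor L/\ell\rfloor$. The Lipschitz constant of $\widetilde G$ is at most $(2\kappa+\sqrt2)\ell/4\le L$.

For (a), the logarithmic profile with $Q=M/(4\varepsilon)-1$ satisfies $r\phi(r)\le Q$. Hence $\|\widetilde G\|\le M$ everywhere, and

$$\kappa=\Big\lfloor\ln\frac M{4\varepsilon}\Big\rfloor\ge\frac13\ln\frac M\varepsilon.$$

If $M<2\ell D$, this proves (a). If $M\ge2\ell D$, we may also take the constant profile with $\kappa=\lfloor M/(2\ell D)\rfloor$, for which

$$\|\widetilde G\|\le\kappa\ell D+4\varepsilon\le M\quad\text{on }B(\lambda\bar p,2D).$$

The profile with the larger $\kappa$ gives (a). □

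*Remark* 4.3. Estimate (4.2) is two-sided. So both lower bounds persist if $F$ is also required to be $\ell$-weakly monotone in the sense of [9].

Finally, we prove Theorem 1.1(d).

**Proposition 4.4.** *Let $0<\varepsilon\le LD/10$. For all large $n$ and every deterministic method, there are a closed convex set $C\ni0$ and an $L$-Lipschitz mapping $F$ on $\mathbb R^n$ such that $-F$ is monotone, $S_M\cap B(0,D)\ne\emptyset$, and the method needs at least $L^2D^2/(100\varepsilon^2)$ queries to satisfy* (1.3)*, whatever the value of $\ell>0$.*

*Proof.* Order the coordinates of $\mathbb R^{2I}$ as $b_1,a_1,\dots,b_I,a_I$, and put $a_0=1$. Define

$$X=\{0\le a_i\le1,\ b_i\ge0\ \ \forall\,i\},\qquad\mu_i=\min\{1,\,2a_{i-1}+b_i\},$$

$$G_{b_i}=a_i-\mu_i,\qquad G_{a_i}=-b_i-a_i.$$

The hypotheses of Lemma 4.1 hold, and $G$ is $5$-Lipschitz.

Denote by $\hat a_i$ and $\hat b_i$ the coordinate differences of two points $z,z'$. The corresponding difference of $\mu_i$ is $\theta_i(2\hat a_{i-1}+\hat b_i)$ for some $\theta_i\in[0,1]$. Since $\hat a_0=0$,

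$$\langle G(z)-G(z'),z-z'\rangle=-\sum_i\big(\theta_i(2\hat a_{i-1}+\hat b_i)\hat b_i+\hat a_i^2\big)\le\sum_i(\hat a_{i-1}^2-\hat a_i^2)\le0.$$

The point $\bar p$ with all $a_i=1$ and $b_i=0$ is a Minty solution, because

$$\langle G(z),z-\bar p\rangle=\sum_i\big(b_i(1-\mu_i)+a_i(1-a_i)\big)\ge0\qquad(z\in X).$$

Suppose that $z\in X$ and $G_{b_i}(z)\ge-1/2$ for all $i$. Then $a_{i-1}\ge1/2$ implies $\mu_i=1$ and $a_i\ge1/2$. Hence $a_I\ge1/2$.

Now take $\lambda=10\varepsilon/L$ and $I=\lfloor D^2/\lambda^2\rfloor$, and apply Lemma 4.1 to the mapping $2\varepsilon G(\cdot/\lambda)$ and the set $\lambda X$. Letting $q$ tend to infinity in the direction of $b_i$ in (1.3) shows that every $\varepsilon$-solution corresponds to a point of $X$ with $G_{b_i}\ge-1/2$ for all $i$. Its last coordinate is therefore nonzero. So more than $2I\ge L^2D^2/(100\varepsilon^2)$ queries are needed. □

These problems satisfy (1.1) with $\ell=\varepsilon/D$, and $\|F\|\le2\varepsilon+3LD$ on $B(0,3D)$. With $\Delta=D$, both (1.4) and (1.5) would be $O(LD/\varepsilon)$. This contradicts Proposition 4.4 when $LD/\varepsilon$ is large, and completes the proof of Theorem 1.1.

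**Conclusion.** Under a Minty condition near the feasible set, boundedness and the one-sided inequality (1.1) give the rate $\varepsilon^{-2}\log(1/\varepsilon)$ without monotonicity or continuity. For unconstrained problems in large dimension, the bounds with $\Delta=D$ are optimal among deterministic methods. The absolute constants in Algorithm 1 are large, and we make no claim about its practical speed. We have not settled the randomized complexity or the sharp dependence on $\Delta$ when $\Delta\ll D$.
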